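# A Forecasting Horizon for Multiclass Ensembles over Multiple Synthetic Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brier score of an ensemble trained on $m$ synthetic datasets can be forecast from two synthetic datasets, for every $m$ and every number of classes. We determine how much of this survives for classification accuracy. Given $K$ classes and $N$ independent trials with $k$ synthetic datasets each, accuracy can be forecast up to the ensemble size
$$k\max\left\{1,\ \min\{k,\log N\}/\sqrt K\right\}$$
and no further, up to factors polylogarithmic in $K$ alone. Beyond this size, we construct two generators that the trials cannot tell apart, although one ensemble is almost always right and the other is almost always wrong. Below it, we construct a forecast that works for every generator and every downstream predictor. In particular, about $\min\{m,\ m^{1/2}K^{1/4}\}$ synthetic datasets are necessary and sufficient for a forecast with small bias.

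## 1 INTRODUCTION

A generative ensemble trains one predictor on each of several synthetic datasets and averages their outputs (van Breugel et al., 2023). Each new member requires another run of the generator, so it is useful to know in advance how well a large ensemble will perform.

Räisä and Honkela (2025) answer this question for mean-squared error. Their bias–variance decomposition implies
$$\mathrm{MSE}_m=\mathrm{MSE}_1-2\left(1-\tfrac1m\right)(\mathrm{MSE}_1-\mathrm{MSE}_2),\tag{1}$$
where the subscript is the number of synthetic datasets. Two datasets therefore give an unbiased forecast for every $m$. The rule also covers the multiclass Brier score, at no extra cost for additional classes.

They report accuracy in their experiments too, but note that their theory does not cover it. We ask how far any analogue of (1) can go for accuracy, if it may use $k$ synthetic datasets and process them in any way.

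**Contributions.**

1. We determine the largest ensemble whose accuracy can be forecast, jointly in the numbers of synthetic datasets, classes and trials (Theorem 2.1). With unlimited trials it is about $\max\{k,k^2/\sqrt K\}$. No logarithmic factors in $k$ or $m$ are lost.
2. We construct two generators that look the same from $k$ synthetic datasets, but whose ensembles have accuracies near 0 and near 1 beyond this horizon (Theorem 2.2).
3. We give a nearly unbiased forecast from $O(m^{1/2}K^{1/4}\log K)$ synthetic datasets (Theorem 2.3). It needs no margin, moment or discreteness assumption on the class scores.

### 1.1 Related Work

The closest statistical results concern binary outcomes, where each test point is described by one success probability. Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of these probabilities. Zhang et al. (2026) show that the chance of at least one success in $m$ attempts is consistently estimable exactly when $m=o(k\min\{k,\log N\})$. For $K=2$, our lower bound is essentially theirs.

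Zhang and Amini (2026) and Lin et al. (2026) find the corresponding resolution for the accuracy of an infinite majority vote under a margin condition. The latter also treat plurality votes, with constants that depend on the number of answers. Liu (2026) determines what two votes identify, and Kim et al. (2024) give empirically supported forecasts from three classifiers. These works concern hard votes. They do not cover averages of arbitrary score vectors, or determine the dependence on $K$.

The exponent $1/4$ comes from approximate degree. Sherstov (2018) showed that surjectivity of a list of $m$ items with range $K$ has approximate degree $O(m^{1/2}K^{1/4})$, and Bun et al. (2018) showed that this is tight up to logarithms. Our upper bound follows Sherstov's plan of expanding a Chebyshev approximation of AND and approximating each product very accurately. His products are conjunctions. Ours involve arbitrary real sums, and handling them is the main work.

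The surjectivity lower bound concerns $K\le m$ and loses logarithms in $m$. We give a direct construction that covers all $K$ and $N$ and loses only logarithms in $K$. It uses one-sided moment matching, as in lower bounds for the AND–OR tree (Bun and Thaler, 2013; Sherstov, 2013), and spreads bits over parties with large shares, as in Bogdanov et al. (2016).

## 2 FORECASTING ACCURACY OF GENERATIVE ENSEMBLES

We define the problem in Section 2.1 and state the horizon in Section 2.2. Sections 2.3 and 2.4 present the two constructions behind it. The theorems are proved in the appendices. Logarithms are natural, and $C_\varepsilon$ and $O_\varepsilon(\cdot)$ involve constants that depend only on $\varepsilon$.

### 2.1 Problem Setting

We use the i.i.d. setting of Räisä and Honkela (2025). Given real data $D_r$, generator parameters $\theta_i$ are drawn i.i.d., and each produces a synthetic dataset $D_s^i$ independently. A predictor returns class scores $g(x;D_s^i)\in\mathbb R^K$, such as probabilities or log probabilities. We call the data distribution, generator and predictor together a *pipeline*.

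For a test pair $(x,y)$, let
$$Z_i=\big(g_y(x;D_s^i)-g_c(x;D_s^i)\big)_{c\ne y}\in\mathbb R^d,\qquad d=K-1,$$
be the margins of member $i$, and let $S=Z_1+\dots+Z_m$. The averaged ensemble is correct when every coordinate of $S$ is positive, so ties count as errors. Given $(D_r,x,y)$, the $Z_i$ are i.i.d. with some law $\mu$. The accuracy is therefore
$$\mathrm{ACC}_m=\mathbb E[A_m(\mu)],\qquad A_m(\mu)=\mathbb P_\mu(S_j>0\text{ for all }j).$$
Generators that share one differentially private summary are covered by also conditioning on the summary.

A *pilot of size $k$* consists of $(x,y)$, the datasets $D_s^{1:k}$ and their scores at $x$. The forecaster sees $N$ independent pilots, but not the real data or the generator. Its best worst-case error is
$$\mathrm{ERR}=\inf_{\hat A}\ \sup_{\text{pipelines}}\mathbb E\big|\hat A-\mathrm{ACC}_m\big|.$$
The constant guess $1/2$ has error at most $1/2$. For the Brier score, (1) gives error $O(N^{-1/2})$ with $k=2$, uniformly in $m$ and $K$.

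### 2.2 The Forecasting Horizon

Define
$$H=k\max\left\{1,\ \frac{\min\{k,\log N\}}{\sqrt K}\right\}.\tag{2}$$

**Theorem 2.1.** *For every $\varepsilon\in(0,1/4)$ there is $C_\varepsilon$ such that the following hold for all $k,m\ge1$, $K\ge2$ and $N\ge C_\varepsilon$.*

*(a) If $m\le H/(C_\varepsilon\log^2K)$, then $\mathrm{ERR}\le\varepsilon$.*

*(b) If $m\ge C_\varepsilon H\log^6K$, then $\mathrm{ERR}\ge\frac12-\varepsilon$.*

The first factor in (2) is the ensemble size that can be evaluated directly. The second is the gain from extrapolation. Beyond the horizon, no forecast is appreciably better than a constant guess.

**Practical Considerations.** Up to polylogarithmic factors in $K$, the theorem has three consequences for forecasts that must work on every pipeline.

1. Even with unlimited trials, forecasting size $m$ takes $\min\{m,m^{1/2}K^{1/4}\}$ synthetic datasets.
2. With $K\ge k^2$ classes, no extrapolation is possible.
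3. Extrapolating by a large factor $t$ requires $\log N$ of order $t\sqrt K$.

### 2.3 Indistinguishable Pipelines

**Theorem 2.2.** *Let $\varepsilon\in(0,1/4)$, $N\ge2$ and $m\ge C_\varepsilon H\log^6K$. There are two pipelines that differ only in their generators, and whose scores are class probabilities, such that:*

- *one has $\mathrm{ACC}_m\ge1-\varepsilon$ and the other has $\mathrm{ACC}_m\le\varepsilon$;*
- *their laws of $N$ pilots of size $k$ are within total variation distance $\varepsilon$, and are identical if $N\ge e^k$.*

In these pipelines, each synthetic dataset rules out some wrong classes. The ensemble is correct exactly when every wrong class is ruled out at least once. One generator usually makes this happen, while the other usually leaves a class that is never ruled out.

The difference is hidden in three layers. Detecting it requires information about roughly $\sqrt K$ classes. That information is spread over roughly $\sqrt K$ groups of datasets. Each group reveals nothing until it has been sampled roughly $(m/\sqrt K)^{1/2}$ times. Multiplying the last two numbers gives $m^{1/2}K^{1/4}$.

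### 2.4 Forecasts for Arbitrary Scores

**Theorem 2.3.** *Let $\varepsilon\in(0,1/4)$ and $k\ge C_\varepsilon m^{1/2}K^{1/4}\log K$. There is a bounded Borel function $h$ such that, for every probability law $\mu$ on $\mathbb R^d$,*
$$\big|\mathbb E_\mu h(Z_1,\dots,Z_k)-A_m(\mu)\big|\le\varepsilon .$$

Averaging $h$ over a test set gives a forecast with bias at most $\varepsilon$. This remains true when all test points share the same $k$ synthetic datasets.

Unlike (1), this forecast uses the scores themselves. The accuracies of smaller ensembles are not enough, even for $m=k+1$.

**Proposition 2.4.** *For every $m>k$ there are two binary pipelines with the same $\mathrm{ACC}_1,\dots,\mathrm{ACC}_k$ whose values of $\mathrm{ACC}_m$ differ by at least $1/e$.*

*Proof.* Let the margin be $B-t$, where $B\sim\mathrm{Bernoulli}(1/m)$. Take $t=1/(2m)$ in one pipeline and $1/m<t<\min\{1/k,2/m\}$ in the other. Up to size $k$, both ensembles are correct exactly when some member has $B=1$. At size $m$, the first needs one such member and the second needs two. The difference is $(1-1/m)^{m-1}\ge1/e$. ∎

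## 3 DISCUSSION

**Limitations.** The two thresholds in Theorem 2.1 differ by a factor $O_\varepsilon(\log^8K)$. We make no claim that the forecast is computationally efficient. Its variance bound needs independent pilots, although its bias bound does not. The generators in Theorem 2.2 are designed for the worst case and use soft scores. We leave open the dependence on $K$ for hard plurality votes.

**Conclusion.** The two-dataset rule has an analogue for accuracy, but only up to a finite horizon. This horizon is at most quadratic in the number of synthetic datasets and shrinks with the square root of the number of classes. A guarantee beyond it requires assumptions on the generator or the predictor.

## References

Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM*.

Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

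Bun, M., Kothari, R., and Thaler, J. (2018). The polynomial method strikes back: Tight quantum query bounds via dual polynomials. *STOC*.

Bun, M. and Thaler, J. (2013). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *ICALP*.

Hamoudi, Y. (2021). Quantum sub-Gaussian mean estimator. *ESA*.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. *STOC*.

Kim, H., Hodgkinson, L., Theisen, R., and Mahoney, M. W. (2024). How many classifiers do we need? *NeurIPS*.

Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*. arXiv:2208.07544.

Lin, W., He, R., Liang, P., and Chen, J. (2026). Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663.

Liu, Y. (2026). Two calls, two moments, and the vote-accuracy curve of repeated LLM inference. arXiv:2605.03379.

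Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*.

O'Donnell, R., Servedio, R. A., and Tan, L.-Y. (2019). Fooling polytopes. *STOC*.

Räisä, O. and Honkela, A. (2025). A bias–variance decomposition for ensembles over multiple synthetic datasets. *AISTATS*. arXiv:2402.03985.

Sherstov, A. A. (2013). Approximating the AND-OR tree. *Theory of Computing*.

Sherstov, A. A. (2018). Algorithmic polynomials. *STOC*. arXiv:1801.04607.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

van Breugel, B., Qian, Z., and van der Schaar, M. (2023). Synthetic data, real errors: How (not) to publish and use synthetic data. *ICML*.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Zhang, J., Wen, X., and Chen, Y. (2026). Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876.

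Zhang, Z. and Amini, A. A. (2026). Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory. arXiv:2610.21363.

## A MISSING PROOFS

We first derive Theorem 2.1 from Theorems 2.2 and 2.3, which are proved in Appendices B and C.

*Proof of Theorem 2.1.* For (b), apply Theorem 2.2 with $\varepsilon/2$. The two accuracies differ by at least $1-\varepsilon$, and the two laws of the observations overlap in mass at least $1-\varepsilon/2$. Any forecast therefore has error at least $(1-\varepsilon)(1-\varepsilon/2)/2\ge1/2-\varepsilon$ on one of the pipelines.

For (a), if $m\le k$, the empirical accuracy has error at most $1/(2\sqrt N)$. Suppose $m>k$, and put $t=\min\{k,\log N\}$. For large $C_\varepsilon$, the hypothesis forces $H=kt/\sqrt K$ and $t\ge16$. Set
$$q=\lfloor t/8\rfloor-1\ge t/32,\qquad b=\lfloor k/(q+1)\rfloor\ge 4k/t,$$
and write $m=nb+b'$ with $n\ge1$ and $0\le b'<b$.

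From one pilot, form $q$ disjoint sums $B_1,\dots,B_q$ of $b$ margins each, and a sum $B'$ of $b'$ further margins. Given $\mu$ and $B'$, the vectors $B_i+B'/n$ are i.i.d. After averaging over $B'$, the sum of $n$ such vectors has the law of $S$. Moreover,
$$n\le\frac{mt}{4k}\le\frac{256\,q^2}{C_\varepsilon\sqrt K\log^2K}.$$
For large $C_\varepsilon$, Theorem 2.3 thus gives a function $h$ of these $q$ vectors with bias at most $\varepsilon/2$ for $\mathrm{ACC}_m$.

It remains to bound the variance. We may take $h$ symmetric. For nonempty $I\subseteq[q]$, let $\mu_I$ be the empirical law of $(z_i)_{i\in I}$. Inclusion–exclusion gives the polarisation identity
$$q!\,h(z_1,\dots,z_q)=\sum_{\emptyset\ne I\subseteq[q]}(-1)^{q-|I|}\,|I|^q\,\mathbb E_{\mu_I}h .$$
Theorem 2.3 holds for every law, so $|\mathbb E_{\mu_I}h|\le2$. Hence $|h|\le2(2e)^q\le2N^{1/4}$. The average over $N$ pilots has standard deviation at most $2N^{-1/4}\le\varepsilon/2$. ∎

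## B INDISTINGUISHABLE PIPELINES

### B.1 Background: Hiding a Bit

Let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$. We use the following standard moment-matching construction.

**Lemma B.1.** *For an integer $L\ge1$ and $\gamma\in(0,1)$, there are finitely supported laws $\pi_0,\pi_1$ on $[0,1]$ with the same first $L$ moments, such that $\pi_0(\{0\})\ge1-\gamma$ and $\pi_1$ is supported on $[\gamma/(4L^2),1]$.*

*Proof.* Put $\lambda=\gamma/(4L^2)$ and $Q(t)=\mathrm{Ch}_L\big((1+\lambda-2t)/(1-\lambda)\big)$. There are points $\lambda=t_0<\dots<t_L=1$ with $Q(t_i)=(-1)^i$. For polynomials $P$ of degree at most $L$, Lagrange interpolation gives $P(0)=\sum_iw_iP(t_i)$, where $w_i$ has sign $(-1)^i$.

Taking $P=1$ and $P=Q$ gives $\sum_i w_i=1$ and $\sum_i|w_i|=\cosh 2z$, where $z=L\operatorname{artanh}\sqrt\lambda\le\sqrt\gamma$. The positive weights therefore sum to $\cosh^2z$. Take
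$$\pi_1=\frac{\sum_{i\text{ even}}w_i\delta_{t_i}}{\cosh^2z},\qquad \pi_0=\frac{\delta_0+\sum_{i\text{ odd}}|w_i|\delta_{t_i}}{\cosh^2z},$$
and note that $\cosh^{-2}z\ge1-z^2\ge1-\gamma$. ∎

An *$(L,\gamma)$-encoding* of a bit $\sigma$ draws $p\sim\pi_\sigma$ and then emits i.i.d. $\mathrm{Bernoulli}(p)$ bits. The joint law of any $L$ emitted bits does not depend on $\sigma$. For $L=0$, we let the encoding repeat $\sigma$.

### B.2 Proof of Theorem 2.2

**Parameters.** Put
$$\gamma=\varepsilon/4,\quad k_0=\min\{k,\lceil\log(N/\varepsilon)\rceil\},\quad d'=\min\{d,k_0^2\},\quad \ell=\lceil\log(K/\gamma)\rceil,$$
$$L_1=\left\lfloor\sqrt{\frac{\gamma d'}{4\log(1/\gamma)}}\right\rfloor,\quad n=L_1+1,\quad L_2=6\ell,\quad L_3=\lceil k_0/n\rceil,$$
$$w=\lceil4L_2^2\ell/\gamma\rceil,\qquad q=\lceil e^2w/L_2\rceil,\qquad\beta=k_0/(e^2k).$$
Then $n\le k_0$, $\sqrt{d'}=O_\varepsilon(n)$ and $q\le240\ell^2/\gamma$.

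**Slots and groups.** Give each coordinate $j\le d'$ its own $w$ *slots*. We claim that the slots can be assigned to $qn$ *groups* with the following property.

> (∗) For every set of at most $n$ groups, at most $L_1$ coordinates have more than $L_2$ slots in that set.

Assign the slots independently and uniformly. For a fixed set of $n$ groups, a given coordinate has more than $L_2$ slots in it with probability at most $\binom w{L_2}q^{-L_2}\le e^{-L_2}$. There are at most $(eq)^n$ such sets and at most $(d')^n$ choices of $n$ coordinates. So (∗) fails with probability at most
$$(eqd'e^{-L_2})^n\le(240e\,\ell^2e^{-5\ell})^n<1,$$
since $\ell\ge2$. Fix an assignment that satisfies (∗).

**The pipelines.** The real data is one record with a uniform feature in $[0,1]$ and label 1. The test pair is an independent copy. Generator $\sigma\in\{0,1\}$ uses the real feature as its random seed to draw the following table, with independent randomness for separate encodings.

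1. Flags $e_1,\dots,e_{d'}$ form an $(L_1,\gamma)$-encoding of $\sigma$.
2. For each $j$, the slots of coordinate $j$ receive bits that form an $(L_2,\gamma)$-encoding of $1-e_j$.
3. Each slot with bit $a$ receives a firing probability drawn from the law $\pi_a$ of Lemma B.1, with parameters $(L_3,\gamma/w)$.

This table is $\theta$. It is a function of $D_r$, so all members of one ensemble share it.

Each synthetic dataset is *active* with probability $\beta$. An active dataset chooses a uniform group, and the slots of that group fire independently with their firing probabilities. In an inactive dataset nothing fires. The dataset is one record whose feature encodes $b\in\{0,1\}^d$, where $b_j=1$ if $j>d'$ or some slot of $j$ fired.

The predictor sets $v_1=0$ and $v_{j+1}=1/(2m)-b_j$. With $\bar v$ the mean of these $K$ numbers, it returns the probabilities
$$g_c=\frac1K+\frac{v_c-\bar v}{2K}.$$
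Margin $j$ is $(b_j-1/(2m))/(2K)$. So the ensemble is correct exactly when, for every $j$, some member has $b_j=1$. There are no ties with the true class.

**The accuracies differ.** Let $\sigma=1$. Some flag equals 1 with probability at least $1-\gamma$. This is trivial if $L_1=0$, and otherwise follows from $\exp(-d'\gamma/(4L_1^2))\le\gamma$. For the first flagged coordinate, all slot bits are 0 with probability at least $1-\gamma$. Given this, all its firing probabilities are 0 with probability at least $1-\gamma$. Hence $\mathrm{ACC}_m\le3\gamma$.

Let $\sigma=0$. All flags are 0 with probability at least $1-\gamma$. Given this, each coordinate $j\le d'$ has a slot with bit 1, except with probability $\exp(-w\gamma/(4L_2^2))\le\gamma/K$. Such a slot fires in each dataset with probability at least
$$p_*=\frac{\beta\gamma}{4L_3^2wqn}.$$
If $m\ge\ell/p_*$, it fails to fire in all $m$ datasets with probability at most $\gamma/K$. Thus $\mathrm{ACC}_m\ge1-3\gamma$.

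The condition on $m$ follows from the hypothesis. Indeed, $L_3\le2k_0/n$ and $wq\ell=O_\varepsilon(\log^6K)$, so
$$\frac{\ell}{p_*}=O_\varepsilon\!\left(\frac{kk_0}{\sqrt{d'}}\log^6K\right)=O_\varepsilon(H\log^6K).$$

**The pilots agree.** Condition on which datasets of a pilot are active and which groups they choose. These choices are independent of the table, and their law does not depend on $\sigma$. Suppose at most $k_0$ datasets are active. Call a group *heavy* if it is chosen more than $L_3$ times. There are at most $n$ heavy groups.

A slot outside the heavy groups is observed at most $L_3$ times, so the law of its firings does not depend on its bit. Given all slot bits, the law of the pilot thus depends only on the bits in heavy groups.

If coordinate $j$ has at most $L_2$ slots in heavy groups, the law of those bits does not depend on $e_j$. By (∗), the law of the pilot given the flags therefore depends only on a fixed set of at most $L_1$ flags. The law of these flags does not depend on $\sigma$.

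The total variation distance for one pilot is consequently at most the probability that more than $k_0$ datasets are active. This is zero if $k_0=k$, which holds when $N\ge e^k$. Otherwise it is at most $\binom k{k_0}\beta^{k_0}\le e^{-k_0}\le\varepsilon/N$. Summing over the $N$ pilots proves the theorem. ∎

## C FORECASTS FOR ARBITRARY SCORES

### C.1 Background: Low-degree Procedures

We use three published results.

- **Mean estimation** (Kothari and O'Donnell, 2023, Theorem 1.1). For a list of finitely encoded reals with standard deviation $\sigma$, a quantum algorithm with $O(T)$ queries estimates the mean within $\sigma/T$ with probability at least $2/3$. It need not know $\sigma$, and the query bound does not depend on the length of the list.
- **Polynomial method** (Beals et al., 2001). Each output probability of a $t$-query quantum algorithm is a sum of functions that each depend on at most $2t$ entries of the list.
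- **Average sensitivity** (Kane, 2014). Let $f$ be the indicator of an intersection of $d$ halfspaces on $\{\pm1\}^r$. At a uniform point, the expected number of coordinates whose flip changes $f$ is $O(\sqrt{r\log(d+1)})$.

The quantum results serve only to show that certain polynomials exist.

A *procedure of degree $T$* assigns to each input law $\mu$ a probability law $Q_\mu$ of outputs, such that
$$Q_\mu(B)=\mathbb E\,\kappa(X_1,\dots,X_T;B),\qquad X_i\text{ i.i.d. from }\mu,$$
for a signed Borel kernel $\kappa$ of uniformly bounded total variation. An ordinary randomised computation on $T$ samples is an example. In general one cannot sample from $Q_\mu$ using $T$ samples. However, integrating a bounded function against $\kappa$ estimates its $Q_\mu$-expectation without bias.

Procedures can be run in sequence, with the inputs of later ones transformed according to earlier outputs. Their kernels then compose on disjoint samples, so their degrees add. We may therefore reason about outputs as ordinary random variables. At the end, we integrate out all outputs and auxiliary randomness to obtain a bounded function of the samples.

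We also use the Fejér polynomial
$$f_T(t)=\frac{1-\mathrm{Ch}_T(1-2t)}{2T^2t},\qquad f_T(\sin^2\phi)=\frac{\sin^2T\phi}{T^2\sin^2\phi}.$$
It has degree $T-1$, and on $[0,1]$ it satisfies
$$f_T(0)=1,\qquad0\le f_T(t)\le\min\{1,1/(T^2t)\},\qquad f_T(t)\ge4/\pi^2\ \text{ for }t\le T^{-2}.\tag{3}$$
The coefficients of $\mathrm{Ch}_T(1-2t)$ alternate in sign, so the absolute coefficients of $f_T$ sum to at most $\mathrm{Ch}_T(3)\le6^T$.

**Lemma C.1.** *For an integer $T\ge1$ and $\eta\in(0,1/2)$, a procedure of degree $O(T\log(1/\eta))$ estimates the mean of any $[-1,1]$-valued variable with standard deviation $\sigma$ within $\sigma/T+1/T^2$, with probability at least $1-\eta$.*

*Proof.* Round the samples to a finite grid with error at most $1/(8T^2)$. Take an i.i.d. list so long that, for every law on the grid, its empirical mean and standard deviation are within $1/(8T^2)$ of the true ones with probability $0.99$. Run the quantum algorithm on the list and round its output to the grid. The stated accuracy holds with probability at least $0.65$.

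By the polynomial method, each output probability is a sum of terms that depend on $O(T)$ entries. Replacing those entries by the first $O(T)$ samples preserves the expectation of each term. So this is a procedure of degree $O(T)$. Take the median of $O(\log(1/\eta))$ runs. ∎

The next lemma is a polynomial counterpart of quantum quantile finding (Hamoudi, 2021).

**Lemma C.2.** *A procedure of degree at most $2T$, given samples of $V\ge0$, outputs $s\ge0$ such that, for each $\eta\in(0,1)$, with probability at least $1-14\eta$,*
$$\mathbb P(V\ge s)\ge\eta/T^2\quad\text{and}\quad\mathbb P(V>s)\le1/(\eta T^2).$$

*Proof.* Break ties with independent uniform labels. Let $G$ be the conditional probability that a fresh sample outranks a sample $V_0$. Then $G$ is uniform on $[0,1]$, and $\mathbb P(V>V_0\mid V_0)\le G\le\mathbb P(V\ge V_0\mid V_0)$.

Let $p=f_T^2/\int_0^1f_T^2$, and define the output law by $Q(B)=\mathbb E[\mathbf 1\{V_0\in B\}\,p(G)]$. The power $G^j$ is the probability that $j$ fresh samples all outrank $V_0$, so the degree is at most $2T$. Under this reweighting, $G$ has density $p$. By (3), $p(t)\le7T^2\min\{1,(T^2t)^{-2}\}$. Each of the events $G<\eta/T^2$ and $G>1/(\eta T^2)$ therefore has probability at most $7\eta$. ∎

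### C.2 Powers of a Complex Mean

On a real interval, high powers can be approximated by polynomials of much lower degree (Newman and Rivlin, 1976). This fails on the unit disc. The next lemma recovers such an approximation by using samples of a variable rather than only its mean.

**Lemma C.3.** *For integers $n,R\ge1$, there is a bounded Borel function $P_{n,R}$ of $O(\sqrt{nR})$ samples with the following property. For every complex variable $W$ with $|W|\le1$, writing $a=\mathbb EW$ and $u=1-|a|$,*
$$|\mathbb EP_{n,R}-a^n|\le3e^{-R}(1+nu/R)^{-R}.$$

*Proof.* If $n\le3R$, use the product of $n$ samples. Otherwise put $J=200R$ and $\lambda_l=3\cdot4^lR/n$ for $l\ge0$.

For each level $l$ with $\lambda_l<1$, apply Lemma C.1 to the real and imaginary parts of $W$ with $T=\lceil3/\sqrt{\lambda_l}\rceil$. Project the result onto the unit disc and call it $a_l$. Since $\mathbb E|W-a|^2\le2u$, we can ensure that
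$$|a_l-a|\le\frac{2\sqrt u}T+\frac{\sqrt2}{T^2}\le\frac{u+\lambda_l}2\tag{4}$$
fails with probability at most $16^{-(l+1)J}$. The total degree is
$$\sum_lO\big(2^{-l}\sqrt{n/R}\,(l+1)R\big)=O(\sqrt{nR}).$$

*Accept* if $1-|a_l|\le2\lambda_l$ and $|a_l-a_0|\le2\lambda_l$ at all these levels. On rejection, output 0. On acceptance, use fresh samples $W_i$ to output
$$\sum_{j=0}^{\min\{J-1,n\}}\binom nj a_0^{\,n-j}\prod_{i=1}^j(W_i-a_0).$$
This takes $O(R)=O(\sqrt{nR})$ more samples. Its conditional expectation is a Taylor polynomial of $a^n$ at $a_0$, with remainder at most $(en|a-a_0|/J)^J$.

Write $z=nu/R$ and $\delta=(e(1+z))^{-R}$. Rejection contributes at most $\delta$ to the error. If $z>3$, this holds because $|a|^n\le e^{-Rz}\le\delta$. If $z\le3$, then $u\le\lambda_0$, and (4) at all levels implies acceptance. The rejection probability is then at most $2\cdot16^{-J}\le\delta$.

For acceptance, let $l_0$ be the least $l\ge0$ with $u\le5\lambda_l$. Let $l^*\ge l_0$ be the least $l\ge0$ with $\max\{u,|a-a_0|\}\le5\lambda_l$. Acceptance and (4) at level $l$ give $u\le2\lambda_l+(u+\lambda_l)/2$. It follows that $u\le5\lambda_l$, $|a_l-a|\le3\lambda_l$ and $|a_0-a|\le5\lambda_l$, so $l^*\le l$.

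If we accept and $l^*=l\ge1$, then $5\lambda_{l-1}<2$, so level $l-1$ was run and must have violated (4). Thus $\mathbb P(\text{accept},\,l^*=l)\le16^{-lJ}$, which also holds for $l=0$. On this event the remainder is at most $(15e\cdot4^l/200)^J\le4^{(l-1)J}$. Acceptance therefore contributes at most
$$\sum_{l\ge l_0}4^{-(l+1)J}\le2\cdot4^{-(l_0+1)J}\le2\delta,$$
where the last step uses $e(1+z)\le16e\cdot4^{l_0}\le64^{\,l_0+1}$. ∎

### C.3 The Decision Boundary

Let $Z,Z'$ be independent with law $\mu$. For $t>0$, put
$$v_j(t)=\mathbb E\min\{(Z_j-Z_j')^2/t^2,\,1\},$$
and put $v_j(0)=\mathbb P(Z_j\ne Z_j')$. We call the vectors $Z_1,\dots,Z_m$ *rows*. The following lemma adapts the Littlewood–Offord bound for polytopes of O'Donnell et al. (2019) to i.i.d. sums.

**Lemma C.4.** *Let $1\le r\le m$. Suppose each $t_j\ge0$ satisfies $t_j=0$ or $mv_j(t_j)\ge r/8$. Then*
$$\mathbb P\big(S_j>0\text{ for all }j,\text{ and }S_j\le t_j/8\text{ for some }j\big)=O\big(\sqrt{(\log K)/r}\big).$$

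*Proof.* Form $r$ disjoint blocks of $\lfloor m/r\rfloor$ rows, and draw an independent copy of each. Fix a block and a coordinate with $t_j>0$. Let $\Delta_i$ be the differences between the rows and their copies in this coordinate.

The sum $Y=\sum_i\min\{\Delta_i^2/t_j^2,1\}$ has $\mathbb EY\ge1/16$ and $\operatorname{Var}Y\le\mathbb EY$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge1/32)\ge1/68$. Given the $|\Delta_i|$, their signs are independent and uniform. A second application gives $(\sum_i\Delta_i)^2\ge\frac12\sum_i\Delta_i^2$ with conditional probability at least $1/12$. By symmetry,
$$\mathbb P\Big(\sum_i\Delta_i\ge t_j/8\Big)\ge c:=1/1632 .$$

Except with probability $de^{-cr/8}$, each coordinate with $t_j>0$ has at least $cr/2$ such blocks. If the event in the lemma also occurs, there are at least $cr/2$ blocks whose replacement by their copy moves $S$ out of the positive orthant.

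Swapping each block with its copy according to a uniform sign preserves the joint law. Given everything except these signs, membership of the orthant is an intersection of $d$ halfspaces. By Kane's theorem, the expected number of blocks whose replacement changes membership is $O(\sqrt{r\log K})$. Markov's inequality gives the bound $de^{-cr/8}+O(\sqrt{(\log K)/r})$. The first term is $O(r^{-1/2})$ if $r\ge(16/c)\log K$, and otherwise the lemma is trivial. ∎

### C.4 Proof of Theorem 2.3

It suffices to obtain error $O(\varepsilon)$ with an absolute constant. Put
$$r=\lceil\varepsilon^{-2}\log K\rceil,\quad\eta=\varepsilon/K,\quad\Lambda=16r/\eta^3,\quad\Gamma=4\Lambda/\eta,$$
$$L=\lceil2\sqrt d\rceil\,\lceil\log(1/\varepsilon)\rceil,\qquad R=\lceil C'rL\log K\rceil,$$
where $C'$ is large in terms of $\varepsilon$. Then $2rL\le R=O_\varepsilon(\sqrt K\log^2K)$. We use $O_\varepsilon(\sqrt{mR})$ samples, as the theorem requires. If $m<R$, this is enough to evaluate the ensemble directly, so assume $m\ge R$.

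**Step 1: a coarse centre and scale for each coordinate.** Use one common sample of size $O(\log(1/\eta))$ to compute the coordinatewise medians $c_j$. We now treat each coordinate separately and drop the index $j$.

With probability at least $1-\eta$, both $\mathbb P(Z\le c)$ and $\mathbb P(Z\ge c)$ are at least $1/4$. In that case
$$\mathbb P\big(|Z-Z'|\ge|Z-c|\ \big|\ Z\big)\ge1/4.\tag{5}$$

Let $T=\lfloor\eta\sqrt{m/r}\rfloor$. If $T=0$, set $s=0$. Otherwise obtain $s$ from Lemma C.2 applied to $V=|Z-Z'|/\sqrt U$, with $U$ uniform on $(0,1)$. Note that $\mathbb P(V>t)=v(t)$ for $t\ge0$, and that $V$ has no positive atoms.

We have $r/\eta^2\le m/T^2\le4r/\eta^2$ when $T\ge1$, and $m<r/\eta^2$ when $T=0$. Together with (5), this gives
$$\big(s=0\ \text{ or }\ mv(s)\ge r\big),\qquad m\,\mathbb E\min\{(Z-c)^2/s^2,1\}\le4mv(s)\le\Lambda,\tag{6}$$
except with further probability $14\eta$. For $s=0$, the expectation means $\mathbb P(Z\ne c)$.

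Let $Y=(Z-c)\mathbf 1\{|Z-c|\le s\}$. If $s=0$, set $b=0$. Otherwise apply Lemma C.1 to $Y/s$, and let $b$ be $ms$ times the output. Except with further probability $\eta$,
$$|b-m\,\mathbb EY|\le ms\left(\frac{\sqrt{\Lambda/m}}T+\frac1{T^2}\right)\le2\Lambda s.\tag{7}$$

Call the output $\omega=(c_j,s_j,b_j)_{j\le d}$ *good* if (5)–(7) hold in every coordinate. This has probability at least $1-16\varepsilon$. The degree of this step is $O((1+KT)\log(1/\eta))=O_\varepsilon(\sqrt m\log K)$.

**Step 2: a proxy for correctness.** Fix any $\omega$. Consider $m$ fresh rows with independent uniform labels. In coordinate $j$, rank the rows by $|Z_{ij}-c_j|$, breaking ties by label. Let $I_j$ be the $r$ highest-ranked rows, and put
$$\tau_j=\max\Big\{s_j,\ \min_{i\in I_j}|Z_{ij}-c_j|\Big\},\qquad M_j=mc_j+b_j+\sum_{i\in I_j}(Z_{ij}-c_j).$$

Let $\psi=8\,\mathbf 1_{[-2\Gamma-1/8,\,0]}*\mathbf 1_{[0,\,1/8]}$. This function takes values in $[0,1]$, equals 1 on $[-2\Gamma,0]$, and vanishes on $[1/8,\infty)$. By Cauchy–Schwarz and Plancherel's theorem,
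$$\psi(t)=\int e^{\mathrm i\xi t}\,\nu(d\xi)\quad\text{with total variation}\quad\|\nu\|\le\sqrt{16\Gamma+1}\le\Gamma.\tag{8}$$
Define
$$F_j=\begin{cases}\psi(S_j/\tau_j)&\text{if }\tau_j>0\text{ and }|M_j|\le\Gamma\tau_j,\\ \mathbf 1\{M_j\le0\}&\text{otherwise.}\end{cases}$$

Let $p=f_{\lceil2\sqrt d\rceil}^{\lceil\log(1/\varepsilon)\rceil}$. Its degree is at most $L$, and its absolute coefficients sum to at most $6^L$. By (3), $p(0)=1$, $0\le p\le1$ on $[0,1]$, and $p\le\varepsilon$ on $[1/d,1]$. Our proxy is
$$\tilde A(\omega)=\mathbb E\,p\Big(\frac1d\sum_{j=1}^dF_j\Big)\in[0,1].$$
We claim that
$$|\tilde A(\omega)-A_m(\mu)|=O(\varepsilon)\quad\text{for good }\omega.\tag{9}$$

Fix a coordinate and write $X_i=Z_{ij}-c_j$. Then
$$S_j-M_j=\Big(\sum_{i:\,|X_i|\le s_j}X_i-b_j\Big)+\sum_{i\notin I_j:\,|X_i|>s_j}X_i-\sum_{i\in I_j:\,|X_i|\le s_j}X_i .$$
We bound the three terms in absolute value.

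- By (6), (7) and Chebyshev's inequality, the first is at most $s_j(2\Lambda+\sqrt{\Lambda/\eta})$, except with probability $\eta$.
- By (6) and Markov's inequality, the second is at most $\tau_j\Lambda/\eta$, except with probability $\eta$.
- The third is at most $rs_j$.

So, except with probability $2\varepsilon$, we have $|S_j-M_j|\le\Gamma\tau_j$ for all $j$. In the first case of the definition of $F_j$, this gives $|S_j|\le2\Gamma\tau_j$. In the second, $S_j$ and $M_j$ have the same sign. In both cases,
$$F_j=1\ \text{ if }S_j\le0,\qquad F_j=0\ \text{ if }S_j>\tau_j/8 .\tag{10}$$

Choose $\rho_j\ge0$ with
$$\mathbb P(|Z_j-c_j|>\rho_j)\le\frac r{2m}\le\mathbb P(|Z_j-c_j|\ge\rho_j),$$
and set $t_j=\max\{s_j,\rho_j\}$. A Chernoff bound gives $\tau_j\le t_j$ for all $j$, except with probability $de^{-r/6}=O(\varepsilon)$. By (5) and (6), the $t_j$ satisfy the hypothesis of Lemma C.4.

Thus, with probability $1-O(\varepsilon)$, either some $S_j\le0$ or every $S_j>\tau_j/8$. By (10), the value of $p$ is at most $\varepsilon$ in the first case and equals 1 in the second. This proves (9).

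**Step 3: estimating the proxy.** We estimate $\tilde A(\omega)$ with bias at most $\varepsilon$ for every $\omega$, good or not. Expand $p(d^{-1}\sum_jF_j)$ into products $F_{j_1}\cdots F_{j_l}$ with $l\le L$. The absolute coefficients sum to at most $6^L$. It therefore suffices to estimate the expectation of each nonconstant product with bias at most $\varepsilon6^{-L}$. By linearity, all terms may reuse the same samples.

Fix such a product, and split its expectation according to the values $(I^1,\dots,I^l)$ of $(I_{j_1},\dots,I_{j_l})$. For one choice, put $\mathcal I=\bigcup_\alpha I^\alpha$, $n_0=|\mathcal I|\le rL$ and $n=m-n_0\ge m/2$. Condition on the labelled rows in $\mathcal I$. This choice occurs exactly when two conditions hold.

1. For each $\alpha$, the rows of $I^\alpha$ outrank the rest of $\mathcal I$ in coordinate $j_\alpha$. Let $\chi$ be the indicator of this condition.
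2. The other $n$ rows lie in the set $B$ of labelled rows that rank below all of $I^\alpha$ in coordinate $j_\alpha$, for every $\alpha$.

On this event, $\tau_{j_\alpha}$ and $M_{j_\alpha}$ depend only on the conditioned rows. By (8),
$$F_{j_\alpha}=\int e^{\mathrm i\xi_\alpha S_{j_\alpha}}\,\nu_\alpha(d\xi_\alpha),\qquad\|\nu_\alpha\|\le\Gamma,$$
where $\nu_\alpha$ also depends only on those rows. When $F_{j_\alpha}$ is constant, $\nu_\alpha$ is $0$ or $\delta_0$.

For a fresh labelled row $Z$, put $W_\xi=\mathbf 1_B\exp(\mathrm i\sum_\alpha\xi_\alpha Z_{j_\alpha})$. By independence of the other rows, this choice contributes
$$\mathbb E\left[\chi\int\exp\Big(\mathrm i\sum_\alpha\xi_\alpha\sum_{i\in\mathcal I}Z_{ij_\alpha}\Big)\,(\mathbb EW_\xi)^n\prod_\alpha\nu_\alpha(d\xi_\alpha)\right],\tag{11}$$
where the inner expectation is over the fresh row.

Use $n_0$ samples for the rows in $\mathcal I$. Replace $(\mathbb EW_\xi)^n$ by the function $P_{n,R}$ of Lemma C.3, evaluated on the values of $W_\xi$ at further samples. This estimates (11) from $n_0+O(\sqrt{nR})=O(\sqrt{mR})$ samples.

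To bound the bias, choose for each $i\in\mathcal I$ an index $\alpha$ with $i\in I^\alpha$. Let $G_i$ be the conditional probability that a fresh row outranks row $i$ in coordinate $j_\alpha$. Each $G_i$ depends only on row $i$, so the $G_i$ are independent and uniform on $[0,1]$. A row that outranks row $i$ in this coordinate lies outside $B$. Hence $u=1-|\mathbb EW_\xi|\ge G_i$ for all $i$ and $\xi$.

Since $R\ge2n_0$,
$$(1+nu/R)^{-R}\le\prod_{i\in\mathcal I}(1+nG_i/R)^{-2}.$$
The right side has expectation at most $(R/n)^{n_0}\le(2R/m)^{n_0}$. By Lemma C.3, the bias in (11) is at most $3e^{-R}\Gamma^L(2R/m)^{n_0}$.

There are at most $m^{n_0}(rL)^{rL}$ choices whose union has size $n_0$. The powers of $m$ cancel, and the total bias for the product is at most
$$3rL\,e^{-R}\,\Gamma^L(2RrL)^{rL}.$$
The logarithms of $r$, $L$ and $\Gamma$ are all $O_\varepsilon(\log K)$. So the logarithm of this bound is at most
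$$-rL\big(C'\log K-\log C'-O_\varepsilon(\log K)\big).$$
For large $C'$, the bias is at most $\varepsilon6^{-L}$, as required.

The resulting estimator is bounded uniformly in $\omega$. Take its real part and integrate it against the kernel of Step 1. This gives a bounded Borel function $h$ of $O_\varepsilon(\sqrt{mR})$ samples whose expectation is within $\varepsilon$ of $\mathbb E\tilde A(\omega)$. Finally, $\tilde A(\omega)\in[0,1]$ always, and (9) holds with probability at least $1-16\varepsilon$. Hence $|\mathbb E_\mu h-A_m(\mu)|=O(\varepsilon)$ for every $\mu$. ∎
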